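# Asynchronous Coordinate Descent on Partitioned Variables: Inconsistent Reads and a Cube-Root Limit on Linear Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asynchronous proximal coordinate descent as Liu and Wright implemented it, with each of $p$ cores owning a fixed slice of the $n$ variables. Let $\Lambda\ge2$ bound the ratio of the restricted and coordinate Lipschitz constants. Suppose that slices and core speeds are equal, the steplength is constant, and delays are at most $p\le\sqrt n/\Lambda$, with $p$ even. We construct a smooth, strongly convex function on which a given steplength of order one causes exponential divergence once $p$ exceeds a large constant times $(n/\Lambda^2)^{1/3}$. The reads are inconsistent but periodic and fixed in advance, and divergence occurs for every choice of indices within the slices. For sampling with replacement and delays independent of the indices, we prove a matching convergence theorem. On optimally strongly convex problems of bounded condition number, the worst-case speedup has exact order $\min\{p,(np/\Lambda^2)^{1/4}\}$. With consistent reads, or a quadratic smooth part, it has order $p$.

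## 1. Introduction

Our subject is the composite problem
$$\min_x\ F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i((x)_i),\tag{1.1}$$
in which $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable and each $g_i$ is closed, proper, and convex.

Liu and Wright [6] introduced an asynchronous proximal coordinate descent method, AsySPCD, for (1.1). Their model allows *inconsistent reads*: a core may assemble a vector that was never present in memory. They proved near-linear speedup under the condition $4e\Lambda(\tau+1)^2\le\sqrt n$, where $\tau$ bounds the delay and $\Lambda$ measures the coupling between coordinates. For bounded $\Lambda$, this allows order $n^{1/4}$ cores. Cheung, Cole, and Tao [4, 5] raised the exponent to $1/2$ and showed that it cannot be raised further. The same exponent was known for consistent reads [7], so these results suggest that inconsistency costs nothing.

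In all of these analyses, each core samples from all $n$ coordinates. The implementation in [6, Section 5] instead gives each core a slice of the coordinates, which it scans and then reshuffles. Ownership is also how that implementation prevents two cores from applying a proximal step to the same component at once.

We show that ownership changes the answer. An inconsistent read can reveal which core made it, and ownership then reveals which slice will be updated. We construct a convex function that exploits this information, and we prove a convergence theorem showing that the construction is extremal up to constants.

The table gives the largest order of $p$ at which a steplength of order one is safe in the worst case. It assumes $\tau=p$, sampling with replacement, and delays independent of the sampled indices.

| Each core samples from | Setting | Number of cores |
|---|---|---|
| all coordinates | either kind of read | $(n/\Lambda^2)^{1/2}$; see [4, 5, 7] |
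| its own slice | consistent reads, or quadratic $f$ | $(n/\Lambda^2)^{1/2}$ |
| its own slice | inconsistent reads, general convex $f$ | $(n/\Lambda^2)^{1/3}$ |

Thus, for the partitioned method, the exponent $1/4$ of [6] can be replaced by $1/3$ and by nothing larger. The negative result applies to every rule for choosing indices within slices, including the reshuffling used in [6]. It needs no adaptive scheduler: cores write in round-robin order, and each core reads with the same timing in every round.

Section 2 discusses earlier work and Section 3 defines the method. Section 4 states the results, Section 5 concludes, and the appendix contains the proofs.

### Notation and Assumption

- The number of variables is $n=pm$. Slice $c$ is $B_c:=\{(c-1)m+1,\dots,cm\}$.
- $x_j$ is the $j$th iterate, $(x)_i$ is a component of $x$, and $x_{[c]}$ is the subvector on $B_c$. We use $\nabla_i f$ and $\nabla_{[c]}f$ in the same way.
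- $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_c$ is the indicator vector of $B_c$.
- $\|\cdot\|$ is the Euclidean norm or its induced matrix norm.

We assume that the solution set $S$ of (1.1) is nonempty and that $x_0\in\operatorname{dom}g$. The optimal value is $F^*$. As in [6], $F$ is *optimally strongly convex* with parameter $l>0$ if
$$F(x)-F^*\ge\frac l2\operatorname{dist}(x,S)^2\quad\text{for all }x.\tag{1.2}$$

### Lipschitz Constants

Let $L_{\rm res}$ and $L_{\max}$, assumed finite and positive, be the smallest constants for which
$$\|\nabla f(x+te_i)-\nabla f(x)\|\le L_{\rm res}|t|,\qquad \|\nabla f(x+te_i)-\nabla f(x)\|_\infty\le L_{\max}|t|$$
for all $x,t,i$. We require these bounds on all of $\mathbb R^n$, whereas [6] requires them only on the domain of $F$. The symbol $\Lambda$ denotes an upper bound on $L_{\rm res}/L_{\max}$, so $\Lambda\ge1$.

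## 2. Related Work

*Asynchronous methods with global sampling* were analyzed by Avron, Druinsky, and Gupta [1] for linear systems, by Liu et al. [7] for consistent reads, and by Liu and Wright [6] for inconsistent reads. Mania et al. [8] and Sun, Hannah, and Yin [12] examined the assumption, implicit in [6, 7], that reads do not depend on the sampled indices. Cheung, Cole, and Tao [4] obtained linear speedup for $\tau=O(\sqrt n/\Lambda)$ under that assumption. They also removed the assumption, using a larger Lipschitz parameter in place of $L_{\rm res}$.

Among *limits on parallelism*, the closest result is [5]. It uses a quadratic whose Hessian combines the identity and the all-ones matrix. With delays of order $\sqrt n/\Lambda+\log n$, a scheduler that reacts to the sampled indices stalls the method for polynomially many iterations, with high probability. We place a matrix of the same form inside each slice. Our example, which concerns the partitioned method, uses polynomially fewer cores for bounded $\Lambda$, has a fixed schedule, and diverges on every sample path. Theorem 4.2 shows that no quadratic can do this.

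For *partitioned variables*, Richtárik and Takáč [11] analyzed the synchronous method Hydra and found that partitioning costs little. Cheung and Cole [3] gave a worst-case asynchronous analysis that covers slices scanned cyclically, with speedup measured against the serial cyclic method. Carson and Ma [2] recently treated distributed asynchronous iterations for positive definite linear systems, modeling the indices as uniform over all coordinates. We know of no earlier tight bound for partitioned sampling on general convex functions.

Our convergence proof borrows three devices. Errors are charged against earlier progress, as in [3, 4, 12]. Proximal progress is estimated as in [10]. We also use a block form of the standard inequality between gradient differences and Bregman distances [9, Theorem 2.1.5]. Each is proved below in the form needed.

## 3. Algorithm

Core $c$ repeatedly chooses an index in $B_c$, reads $x$, and applies a proximal step to the chosen component. We number the writes $j=0,1,\dots$ and let $c(j)$ be the core that makes write $j$. As in [6], $K(j)$ is the set of earlier writes missed by the corresponding read.

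**Algorithm 1 (partitioned AsySPCD).** Given $x_0$ and $\gamma\in(0,1]$, repeat for $j=0,1,\dots$:

- **R:** Choose $i=i(j)\in B_{c(j)}$ and read
$$\hat x_j=x_j-\sum_{d\in K(j)}(x_{d+1}-x_d).$$
- **U:** Set $x_{j+1}=x_j+u_je_i$, where
$$u_j=\arg\min_u\ \nabla_if(\hat x_j)\,u+\frac{L_{\max}}{2\gamma}u^2+g_i((x_j)_i+u).$$

*Round* $k$ consists of iterations $kp,\dots,kp+p-1$. A *schedule with delay bound $\tau$* is a deterministic sequence $(c(j),K(j))$ in which each core writes once per round and
$$K(j)\subseteq W(j):=\{\max(0,j-\tau),\dots,j-1\}.$$
Random schedules independent of the indices are covered by conditioning. A schedule is *consistent* if each $K(j)$ is empty or has the form $\{s,\dots,j-1\}$.

*Sampling with replacement* means that the $i(j)$ are independent and uniform on their slices. Formally taking a single slice ($p=1$), with $\tau$ arbitrary, recovers the algorithm analyzed in [6].

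Our example uses the following schedules. Let $p$ be even, let $c(j)=1+(j\bmod p)$, and divide the cores into the teams $\{1,\dots,p/2\}$ and $\{p/2+1,\dots,p\}$. *Phase* $h$ consists of iterations $hp/2,\dots,(h+1)p/2-1$, so the teams write in alternate phases. A *pattern* assigns to each core $c$ a subset $A_c$ of the other team, and defines a schedule by this rule:

> For its write in phase $h$, core $c$ sees all writes of phases up to $h-2$, the writes of phase $h-1$ made by cores in $A_c$, and no others.

Delays are at most $p-1$, and every core sees its own earlier writes. The schedule can occur in a sequentially consistent memory. Core $c$ scans $x$ in index order while the other team is writing. It passes slice $b$ of that team just after core $b$ writes if $b\in A_c$, and just before otherwise.

A pattern is *separated* if
$$|A_c|\ge p/8,\qquad |A_c\,\triangle\,A_{c'}|\ge p/8\quad\text{for all }c\ne c'.\tag{3.1}$$
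Most patterns are separated. For a uniformly random pattern, $|A_c|$ is binomial with parameters $(p/2,1/2)$, as is $|A_c\triangle A_{c'}|$ for teammates. Hoeffding's inequality bounds each failure probability by $e^{-p/16}$. Sets belonging to opposite teams are disjoint and need no further condition. Hence (3.1) holds with probability at least $1-p^2e^{-p/16}$, which is positive for $p\ge200$.

## 4. Main Results

We first explain informally where the cube root comes from. Suppose that $L_{\max}\approx1$ and that the latest updates have size about one. Under a separated pattern, the vectors read by different cores are about $\sqrt p$ apart. There is therefore room to modify $f$ near each of them separately.

Give $f$ the quadratic term $\frac\varepsilon2(\mathbf 1_c^Tx)^2$ for each slice. The bound on $L_{\rm res}$ permits $\varepsilon\approx\Lambda/\sqrt m$. Near the vector read by core $c$, this curvature lets us shift *every* partial derivative in $B_c$ by about $\sqrt{\varepsilon p}$ while preserving convexity. Whichever index the core chooses, its step has size about $\gamma\sqrt{\varepsilon p}$. If this is a large constant, the situation repeats at a larger scale. The critical quantity is thus $\gamma^2\varepsilon p\approx\gamma^2\Lambda p^{3/2}/\sqrt n$.

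**Theorem 4.1.** *Let $C:=2\cdot10^{12}$. Suppose that $p$ is even, $2\le\Lambda\le\sqrt m$, $\gamma\in(0,1]$, and*
$$\gamma^2\Lambda p^{3/2}\ge C\sqrt n.\tag{4.1}$$
*For every separated pattern there is a twice continuously differentiable $f$ with*
$$1\le L_{\max}\le2,\qquad L_{\rm res}\le\Lambda L_{\max},\qquad\nabla^2f\succeq\tfrac13L_{\max}I,$$
*for which the following holds. Run Algorithm 1 with $g=0$ under the schedule of the pattern, from any $x_0$ with $\|x_0\|_1\le1/4$. For every sequence of indices $i(j)\in B_{c(j)}$, each update in phase $h$ satisfies*
$$3\cdot16^h\le u_j\le8\cdot16^h.\tag{4.2}$$
*In particular, $F(x_j)\to\infty$, uniformly over the index sequences.*

The hypotheses imply $p\ge C$, so separated patterns exist. The function depends on the partition, the pattern, and $\gamma$, but not on the indices. We have not optimized $C$.

The next result shows that (4.1) has the correct dependence on $n$, $p$, $\Lambda$, and $\gamma$ when $p\le\sqrt n/\Lambda$.

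**Theorem 4.2.** *Run Algorithm 1 with sampling with replacement, under a schedule whose delay bound satisfies $p\le\tau\le\sqrt n/\Lambda$. Define*
$$\sigma:=\begin{cases}3\Lambda^2\tau^2/n&\text{if the schedule is consistent or $f$ is quadratic},\\ 18\Lambda\tau\sqrt{p/n}&\text{otherwise},\end{cases}$$
*and suppose that*
$$0<\gamma\le1,\qquad40\gamma^2\sigma\le1.\tag{4.3}$$
*Write $k=\lfloor j/p\rfloor$. If (1.2) holds, then*
$$\mathbb EF(x_j)-F^*\le\Big(1-\frac p{16n}\min\Big\{1,\frac{\gamma l}{L_{\max}}\Big\}\Big)^k(F(x_0)-F^*).\tag{4.4}$$
*For general convex $f$, if $\mathbb E\operatorname{dist}(x_t,S)^2\le R^2$ for all $t$ (as when $\operatorname{dom}g$ has diameter at most $R$), then*
$$\mathbb EF(x_j)-F^*\le\frac{8n\,(L_{\max}R^2/\gamma+F(x_0)-F^*)}{8n+kp}.\tag{4.5}$$

Together, the theorems determine how much speedup can be recovered by shortening the step. Consider all problems (1.1) with $L_{\rm res}\le\Lambda L_{\max}$ that satisfy (1.2) with $l=L_{\max}/3$. Let $N$ be the least integer for which some single $\gamma\in(0,1]$ guarantees
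$$\mathbb EF(x_j)-F^*\le\tfrac12(F(x_0)-F^*)\quad\text{for all }j\ge N,$$
on all these problems, from all starting points, and under all schedules with $\tau=p$. Set $N=\infty$ if there is no such integer. The serial method needs order $n$ iterations for this task. Since $p$ cores perform $N$ iterations in time $N/p$, we call $pn/N$ the *worst-case speedup*.

**Corollary 4.3.** *Let $\Lambda\ge2$, and let $p\le\sqrt n/\Lambda$ be even. With sampling with replacement, the worst-case speedup is*
$$\Theta\Big(\min\Big\{p,\ \Big(\frac{np}{\Lambda^2}\Big)^{1/4}\Big\}\Big),\tag{4.6}$$
*with absolute implied constants. No rule for choosing indices within slices attains a larger order. If only consistent schedules or only quadratic $f$ are admitted, sampling with replacement has worst-case speedup $\Theta(p)$.*

For example, with bounded $\Lambda$ and $p$ of order $\sqrt n$, consistent reads give speedup of order $n^{1/2}$. Inconsistent reads give order $n^{3/8}$.

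The failure needs both ownership and inconsistency. Take $\Lambda=2$, $\gamma=1/27$, and $p\le\sqrt n/2$ satisfying (4.1). On the function of Theorem 4.1, Algorithm 1 diverges. With the same function and steplength, and sampling with replacement, Theorem 4.2 gives linear convergence if the reads are made consistent. Its single-slice case gives linear convergence if the sets $K(j)$ are kept but the indices are drawn from all $n$ coordinates.

Finally, the square-root entries in the table of Section 1 cannot be improved. For $2\le\Lambda\le\sqrt n$, take the quadratic $\frac12\|x\|^2+\frac\varepsilon2(\mathbf 1^Tx)^2$, of the type used in [5], with $\varepsilon=(\Lambda-1)/\sqrt n$. It has $L_{\max}\in[1,2]$ and $L_{\rm res}\le\Lambda$. Let all cores read the iterate at the start of the round. Under either global or partitioned sampling with replacement, each round multiplies $\mathbb E\,\mathbf 1^Tx$ by $1-\gamma p(\varepsilon+1/n)/L_{\max}$. This is less than $-1$ when $\gamma\Lambda p>8\sqrt n$.

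## 5. Conclusions

When cores own fixed slices, inconsistent reads reduce the worst-case range of linear speedup from $(n/\Lambda^2)^{1/2}$ to $(n/\Lambda^2)^{1/3}$ cores, even if all delays are fixed in advance. The result is asymptotic and does not conflict with the experiments in [6], which use ten cores and a quadratic $f$.

Two questions remain. Our counterexample covers reshuffling but our convergence theorem does not, so the threshold for reshuffling could be lower still. The counterexample also depends on the partition, and we do not know whether a partition drawn once at random restores the exponent $1/2$.

## Appendix A. Proofs of Main Results

### A.1. Preliminaries

This subsection constructs the cutoff functions that recognize each core's read. Fix a separated pattern.

Let $\phi(s)=6s^5-15s^4+10s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $\phi\in C^2$, $0\le\phi'\le2$, and $|\phi''|\le6$. For $v\in\mathbb R^m$, put
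$$w(v):=\phi(\|v\|^2-1).$$
This function is nondecreasing in $\|v\|$. It equals $0$ for $\|v\|\le1$ and $1$ for $\|v\|\ge\sqrt2$. Since $\nabla w=2\phi'v$ and $\nabla^2w=2\phi'I+4\phi''vv^T$, we have $\|\nabla w\|\le6$ and $\|\nabla^2w\|\le52$.

For each core $c$, define
$$D_c(x):=\frac1p\Big[\sum_{b\in A_c}\big(1-w(x_{[b]})\big)+\sum_{b\notin A_c}w(x_{[b]})+\sum_{b=1}^pw(x_{[b]}/16)\Big],$$
$$\chi_c(x):=\phi\big(2-32D_c(x)\big).$$
Each summand of $D_c$ is nonnegative and depends on one slice. Therefore
$$\|\nabla_{[b]}D_c\|\le7/p,\qquad\|\nabla D_c\|^2\le49/p,\qquad\|\nabla^2D_c\|\le53/p,$$
where the last bound uses that the Hessian is block diagonal.

Set $\kappa:=600$. Since $64\cdot7\le\kappa$ and $6\cdot32^2\cdot49+64\cdot53\le\kappa^2$, the chain rule gives
$$\|\nabla\chi_c\|_\infty\le\frac\kappa p,\qquad\|\nabla\chi_c\|\le\frac\kappa{\sqrt p},\qquad\|\nabla^2\chi_c\|\le\frac{\kappa^2}p.\tag{A.1}$$

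For integers $t\ge0$, let
$$O_{t,c}:=\{x:\ D_c(16^{-t}x)<1/16\}.$$
Outside this set, $\chi_c(16^{-t}x)$ and its first two derivatives vanish.

**Lemma A.1.** *The sets $O_{t,c}$ are pairwise disjoint, and $O_{t,c}$ contains no point with $\|x\|\le16^t$.*

*Proof.* For $c\ne c'$, each $b\in A_c\triangle A_{c'}$ contributes at least $1/p$ to $D_c+D_{c'}$. Hence $D_c+D_{c'}\ge1/8$ everywhere, which proves disjointness for equal $t$.

Now let $x\in O_{t,c}$ and $t'>t$. By monotonicity of $w$,
$$\sum_bw(16^{-t'}x_{[b]})\le\sum_bw(16^{-t-1}x_{[b]})\le pD_c(16^{-t}x)<p/16.$$
Thus $pD_{c'}(16^{-t'}x)>|A_{c'}|-p/16\ge p/16$ for every $c'$, so $x\notin O_{t',c'}$.

Finally, if $\|x\|\le16^t$, then $D_c(16^{-t}x)=|A_c|/p\ge1/8$. ∎

### A.2. Proof of Theorem 4.1

*The function.* Set
$$\varepsilon:=\frac\Lambda{4\sqrt m},\qquad P:=\frac{112}\gamma,\qquad\omega:=\kappa\sqrt{\frac\varepsilon p},\qquad\eta:=\frac{\kappa P}{\sqrt{\varepsilon p}}.$$
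The hypotheses give $\varepsilon\le1/4$ and $\varepsilon p\ge C/(4\gamma^2)\ge1$. Hence $\eta\le134400/\sqrt C<1/8$. The definitions also give
$$P\omega=\eta\varepsilon,\qquad\frac{P\kappa}{\sqrt p}=\eta\sqrt\varepsilon,\qquad\frac{P\kappa^2}{\omega p}=\eta,\qquad\frac{P\kappa}p=\frac{\eta\varepsilon}{\sqrt{\varepsilon p}}\le\eta\varepsilon.\tag{A.2}$$

Define
$$M:=I+\varepsilon\sum_{c=1}^p\mathbf 1_c\mathbf 1_c^T,\qquad\zeta(s):=-\frac P\omega\sin(\omega s),\qquad\psi_c(x):=\chi_c(x)\,\zeta(\mathbf 1_c^Tx),$$
and
$$f(x):=\frac12x^TMx-\frac7\gamma\mathbf 1^Tx+\sum_{t=0}^\infty\sum_{c=1}^p16^{2t}\,\psi_c(16^{-t}x).\tag{A.3}$$
By Lemma A.1, the double sum is locally finite, so $f\in C^2$. The sum vanishes on the unit ball. At any point, at most one of its terms has a nonzero value, gradient, or Hessian.

*Convexity and Lipschitz constants.* We have
$$\nabla^2\psi_c=\chi_c\zeta''\,\mathbf 1_c\mathbf 1_c^T+\zeta'\big(\mathbf 1_c\nabla\chi_c^T+\nabla\chi_c\mathbf 1_c^T\big)+\zeta\,\nabla^2\chi_c,$$
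with $|\zeta|\le P/\omega$, $|\zeta'|\le P$, and $|\zeta''|\le P\omega$. By (A.1) and (A.2), for every $v$,
$$|v^T\nabla^2\psi_c\,v|\le\eta\big(\sqrt\varepsilon\,|\mathbf 1_c^Tv|+\|v\|\big)^2\le2\eta\,v^TMv\le\tfrac14v^TMv.$$
Similarly, for every $i$,
$$\|\nabla^2\psi_c\,e_i\|\le\eta\varepsilon\sqrt m+\frac{P\kappa}p\sqrt m+\eta\sqrt\varepsilon+\eta\le\tfrac14(1+\varepsilon\sqrt m).$$
The rescaling in (A.3) preserves these Hessian bounds. Since at most one term is active and $\|Me_i\|\le1+\varepsilon\sqrt m$, we obtain
$$\tfrac34M\preceq\nabla^2f\preceq\tfrac54M,\qquad\|\nabla^2f\,e_i\|\le\tfrac54\Big(1+\frac\Lambda4\Big)\le\Lambda,$$
where the last inequality uses $\Lambda\ge2$.

The largest entry in absolute value of a positive semidefinite matrix lies on its diagonal, and $\nabla^2f(0)=M$. Consequently
$$1\le L_{\max}\le\tfrac54(1+\varepsilon)<2.$$
It follows that $L_{\rm res}\le\Lambda\le\Lambda L_{\max}$ and $\nabla^2f\succeq\frac34I\succeq\frac13L_{\max}I$.

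*The trajectory.* Write $\alpha:=\gamma/L_{\max}\in[\gamma/2,\gamma]$, so that $u_j=-\alpha\nabla_{i(j)}f(\hat x_j)$. For $i\in B_c$ and any $z$,
$$|(Mz)_i|\le\tfrac54\|z_{[c]}\|_1.\tag{A.4}$$

We prove (4.2) by induction on $h$. In phase $0$, every read returns $x_0$, which lies inside the unit ball. Thus
$$u_j=7\alpha/\gamma-\alpha(Mx_0)_{i(j)}\in\big[\tfrac72-\tfrac5{16},\ 7+\tfrac5{16}\big]\subset[3,8].$$

Now let $j$ belong to phase $h\ge1$. Put $c=c(j)$, $\lambda=16^{h-1}$, and $z=\hat x_j/\lambda$. A slice is written at most once per phase. By induction, the starting point and the phases up to $h-2$ therefore contribute to each slice a vector of $\ell_1$ norm at most
$$\frac14+\frac{8(\lambda-1)}{15}\le\lambda.$$
The read $\hat x_j$ contains one further update, of size between $3\lambda$ and $8\lambda$, in precisely the slices $b\in A_c$. Hence
$$\|z_{[b]}\|_1\le1\quad(b\notin A_c),\qquad2\le\|z_{[b]}\|\le9\quad(b\in A_c).$$

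Every summand of $D_c(z)$ is therefore zero. So $\hat x_j\in O_{h-1,c}$, with $\chi_c(z)=1$ and $\nabla\chi_c(z)=0$. For any $i(j)\in B_c$, differentiating (A.3) gives
$$\frac{u_j}{16^h}=\frac{7\alpha}\gamma\cos(\omega\mathbf 1_c^Tz)+\frac{7\alpha}{16\lambda\gamma}-\frac\alpha{16}(Mz)_{i(j)}.$$

Since $c\notin A_c$, we have $\|z_{[c]}\|_1\le1$. Also $\omega=\eta\varepsilon/P<1/100$, so the cosine is at least $0.99$. Using (A.4),
$$3<\tfrac72(0.99)-\tfrac5{64}\le\frac{u_j}{16^h}\le7+\tfrac7{16}+\tfrac5{64}<8.$$
This proves (4.2). It follows that $\mathbf 1^Tx_j\to\infty$ uniformly over the index sequences, and strong convexity gives $F(x_j)\to\infty$. ∎

### A.3. Proof of Theorem 4.2

Dividing $F$ by $L_{\max}$ leaves the iterates unchanged, so we assume $L_{\max}=1$. All expectations below are finite sums.

An interval $T$ of at most $\tau$ iterations meets at most $\tau/p+2\le3\tau/p$ rounds. Thus, for every vector $v$,
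$$\sum_{t\in T}\|v_{[c(t)]}\|^2\le\frac{3\tau}p\|v\|^2.\tag{A.5}$$

**Lemma A.2.** *There are numbers $a_{t,j}\ge0$, defined for $0\le t<j\le t+\tau$, such that*
$$\sum_{j=t+1}^{t+\tau}a_{t,j}\le\sigma\,\mathbb Eu_t^2\tag{A.6}$$
*and, for both $z=x_j$ and $z=x_{p\lfloor j/p\rfloor}$,*
$$\mathbb E\big(\nabla_{i(j)}f(z)-\nabla_{i(j)}f(\hat x_j)\big)^2\le\sum_{t\in W(j)}a_{t,j}.\tag{A.7}$$

*Proof.* The vectors $z$ and $\hat x_j$ are determined by $i(0),\dots,i(j-1)$. The left side of (A.7) therefore equals
$$\frac1m\mathbb E\|\nabla_{[c(j)]}f(z)-\nabla_{[c(j)]}f(\hat x_j)\|^2.$$

*Consistent schedule or quadratic $f$.* Let $v_t:=\nabla f(x_{t+1})-\nabla f(x_t)$, so that $\|v_t\|\le\Lambda|u_t|$. In either case, $\nabla f(z)-\nabla f(\hat x_j)$ is a combination of the $v_t$, $t\in W(j)$, with coefficients in $\{-1,0,1\}$. By the Cauchy–Schwarz inequality, (A.7) holds with
$$a_{t,j}:=\frac\tau m\mathbb E\|(v_t)_{[c(j)]}\|^2.$$
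Inequality (A.5) then gives (A.6) with $\sigma=3\Lambda^2\tau^2/n$.

*General case.* Put $j_0:=\max(0,j-\tau)$ and $U:=\sum_{t\in W(j)}\mathbb Eu_t^2$. Fix a deterministic set $J\subseteq W(j)$. For $j_0\le t\le j$, define
$$z_t:=x_{j_0}+\sum_{s\in J,\ s<t}u_se_{i(s)},\qquad r_t:=\nabla f(z_t)-\nabla f(x_{j_0}).$$
Each of $x_j$, $\hat x_j$, and $x_{p\lfloor j/p\rfloor}$ equals $z_j$ for some such $J$. Define also the Bregman distance
$$V(x):=f(x)-f(x_{j_0})-\langle\nabla f(x_{j_0}),x-x_{j_0}\rangle\ge0.$$
Applying the coordinate Lipschitz bound at each step of the path $(z_t)$ gives
$$V(z_j)\le\sum_{t\in J}\Big(u_t\,(r_t)_{i(t)}+\tfrac12u_t^2\Big).\tag{A.8}$$

Because $J$ is deterministic, $r_t$ is independent of $i(t)$. Moreover, $r_t$ is a sum of at most $\tau$ increments $r_{s+1}-r_s$, each of norm at most $\Lambda|u_s|$. By Cauchy–Schwarz and (A.5),
$$\sum_{t\in J}\mathbb E(r_t)_{i(t)}^2\le\frac\tau m\sum_{s\in W(j)}\sum_{t\in W(j)}\mathbb E\|(r_{s+1}-r_s)_{[c(t)]}\|^2\le\frac{3\Lambda^2\tau^2}nU\le3U.$$
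Another use of Cauchy–Schwarz, in (A.8), yields
$$\mathbb EV(z_j)\le\big(\sqrt3+\tfrac12\big)U\le\tfrac94U.\tag{A.9}$$

If $v$ is supported on one slice, then $\|\nabla f(x+v)-\nabla f(x)\|\le\Lambda\|v\|_1\le\Lambda\sqrt m\|v\|$ for all $x$. Therefore
$$0\le V(z_j+v)\le V(z_j)+\langle r_j,v\rangle+\tfrac12\Lambda\sqrt m\|v\|^2.$$
Minimizing over $v$ supported on $B_{c(j)}$ gives $\|(r_j)_{[c(j)]}\|^2\le2\Lambda\sqrt m\,V(z_j)$. With (A.9),
$$\frac1m\mathbb E\|(r_j)_{[c(j)]}\|^2\le\frac{9\Lambda}{2\sqrt m}U.$$

Apply this bound to the sets $J$ representing $z$ and $\hat x_j$, and use $\|r-r'\|^2\le2\|r\|^2+2\|r'\|^2$. We obtain (A.7) with
$$a_{t,j}:=\frac{18\Lambda}{\sqrt m}\,\mathbb Eu_t^2.$$
These numbers satisfy (A.6) with $\sigma=18\Lambda\tau\sqrt{p/n}$. ∎

*Progress in one iteration.* Let $j$ lie in round $k$, and put $y=x_{kp}$. For each coordinate $i$, define
$$q_i(u):=\nabla_if(y)u+\frac{u^2}{2\gamma}+g_i((y)_i+u)-g_i((y)_i),\qquad G_i(y):=-\min_uq_i(u).$$
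Now fix $i=i(j)$, let $\bar u$ minimize $q_i$, and set
$$\xi:=\nabla_if(x_j)-\nabla_if(\hat x_j),\qquad\xi':=\nabla_if(\hat x_j)-\nabla_if(y).$$
Slice $c(j)$ has not yet been written in this round, so $(x_j)_i=(y)_i$. Hence $u_j$ minimizes $\hat q(u):=q_i(u)+\xi'u$.

Both $q_i$ and $\hat q$ vanish at zero and are strongly convex with modulus $1/\gamma$. Thus $G_i(y)\ge\bar u^2/(2\gamma)$, and we have the two bounds
$$\hat q(u_j)\le-\frac{u_j^2}{2\gamma},\qquad\hat q(u_j)\le-G_i(y)+\xi'\bar u\le-\tfrac12G_i(y)+\gamma\xi'^2.$$

Since $\gamma\le1$, the coordinate Lipschitz bound gives $F(x_{j+1})-F(x_j)\le\hat q(u_j)+\xi u_j$. Average the two bounds on $\hat q(u_j)$ and use $\xi u_j\le u_j^2/(8\gamma)+2\gamma\xi^2$. Taking expectations and applying (A.7) to $\xi$ and $\xi'$, we find
$$\mathbb EF(x_{j+1})-\mathbb EF(x_j)\le-\tfrac14\mathbb EG_{i(j)}(y)-\frac{\mathbb Eu_j^2}{8\gamma}+\frac{5\gamma}2\sum_{t\in W(j)}a_{t,j}.\tag{A.10}$$

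*Absorbing the errors.* Define
$$H_j:=\frac{5\gamma}2\sum_{(t,s):\ 0\le t<j\le s\le t+\tau}\Big(1+\frac{s-j+1}\tau\Big)a_{t,s},\qquad\Phi_j:=\mathbb EF(x_j)-F^*+H_j.$$
Then $H_0=0$, and the weights in parentheses lie in $[1,2]$.

On passing from $j$ to $j+1$, every existing weight falls by $1/\tau$. The terms with $s=j$ also lose their remaining weight of one, and terms with $t=j$ enter. By (A.6),
$$H_{j+1}\le\Big(1-\frac1{2\tau}\Big)H_j-\frac{5\gamma}2\sum_{t\in W(j)}a_{t,j}+5\gamma\sigma\,\mathbb Eu_j^2.$$
Condition (4.3) gives $5\gamma\sigma\le1/(8\gamma)$. Adding (A.10),
$$\Phi_{j+1}\le\Phi_j-\tfrac14\mathbb EG_{i(j)}(y)-\frac{H_j}{2\tau}.$$
In particular, $\Phi_j$ is nonincreasing.

Let $G:=\sum_iG_i$. Each slice is sampled once in round $k$, independently of $y$. Also $\tau\le\sqrt n\le m$, because $p\le\sqrt n$. Summing over the round therefore gives
$$\Phi_{(k+1)p}\le\Phi_{kp}-\frac1{4m}\big(\mathbb EG(y)+H_{kp}\big).\tag{A.11}$$

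*The rates.* Let $y^*$ be the projection of $y$ onto $S$, and let $\theta\in[0,1]$. Evaluating the $q_i$ at the components of $\theta(y^*-y)$ and using convexity of $f$ and $g$, we get
$$G(y)\ge\theta\,(F(y)-F^*)-\frac{\theta^2}{2\gamma}\operatorname{dist}(y,S)^2.\tag{A.12}$$

Under (1.2), the choice $\theta=\frac12\min\{1,\gamma l\}$ gives $G(y)\ge\frac14\min\{1,\gamma l\}(F(y)-F^*)$. By (A.11),
$$\Phi_{(k+1)p}\le\Big(1-\frac{\min\{1,\gamma l\}}{16m}\Big)\Phi_{kp}.$$
Since $\mathbb EF(x_j)-F^*\le\Phi_j\le\Phi_{kp}$, this proves (4.4).

For (4.5), we may assume that the values of $\Phi$ involved are positive. Put $Q:=R^2/\gamma+\Phi_0$ and take $\theta=\Phi_{kp}/Q\le1$ in (A.12). Then
$$\mathbb EG(y)+H_{kp}\ge\theta\Phi_{kp}-\tfrac12\theta^2Q=\frac{\Phi_{kp}^2}{2Q}.$$
By (A.11), $1/\Phi_{(k+1)p}\ge1/\Phi_{kp}+1/(8mQ)$. Hence $\Phi_{kp}\le8mQ/(8m+k)$, which proves (4.5). ∎

### A.4. Proof of Corollary 4.3

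Put $\beta:=\Lambda p^{3/2}/\sqrt n$. With $\tau=p$, we have $\sigma\le18\beta$ in either case of Theorem 4.2, so $\gamma=\min\{1,(720\beta)^{-1/2}\}$ satisfies (4.3). The factor in (4.4) is then $(1-p\gamma/(48n))^k$, which is at most $1/2$ once $kp\ge34n/\gamma$. Hence, for sampling with replacement,
$$N=O\big(n\max\{1,\sqrt\beta\}\big).$$

For the reverse bound, allow any rule for choosing indices within slices. We have $\Lambda\le\sqrt n/p\le\sqrt m$. By Theorem 4.1, any steplength that provides the guarantee defining $N$ must satisfy $\gamma^2\beta<C$.

Apply this steplength to $F(x)=\frac12\|x\|^2$, with $x_0=\mathbf 1$ and every $K(j)$ empty. The components stay in $[0,1]$, so each update lowers $F$ by at most $\gamma$. Since $F(x_0)=n/2$,
$$N\ge\frac n{4\gamma}\ge\frac n4\max\big\{1,\sqrt{\beta/C}\big\}.$$
The two bounds give (4.6), because $p/\sqrt\beta=(np/\Lambda^2)^{1/4}$.

For consistent schedules or quadratic $f$, we have $\sigma\le3$. Thus $\gamma=1/11$ satisfies (4.3), and $N=O(n)$. The last example belongs to both restricted classes and gives $N\ge n/4$. ∎
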